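\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Nodes}{{\mathcal N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\Y}{{\mathsf Y}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\refBlock}{\mathrm{Ref}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\title[Local tip pools under unbounded delays]{Stability of local tip pool sizes under unbounded random delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a distributed ledger based on a directed acyclic graph, every node keeps its own pool of unreferenced blocks (tips), and each new block references up to $k\ge2$ of them, chosen uniformly. M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on proved that this system is stable under Poisson issuance when the propagation delays are bounded. We assume only that the delays are almost surely finite and i.i.d.\ across blocks.

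For every such delay law, all exponential moments of the observer and local pool sizes are bounded uniformly over the issuance epochs, and a stationary regime exists. The embedded chain of present and scheduled tips is positive Harris recurrent if the minimum of two independent propagation times has finite mean, which allows the mean delay to be infinite. For independent links this condition is also necessary. Higher moments of the minimum give polynomial convergence rates. For finite mean delays, we bound the stationary mean observer tip count explicitly, linearly in the mean delay and independently of the number of nodes.
\end{abstract}

\maketitle

\section{Introduction}

Servers that act on outdated information spend part of their capacity on jobs that have already been served. If the age of the information is bounded, this loss becomes negligible once the backlog is large. Without such a bound the situation is less clear. In particular, if the mean delay is infinite, the number of messages in transit grows without limit, and one may expect the backlog to follow.

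We study this question for distributed ledgers whose blocks form a directed acyclic graph (DAG). The backlog consists of the blocks that have not yet been referenced, called \emph{tips}. M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on~\cite{MARR} introduced a continuous-time model in which every node has its own view of this backlog. Their main result, \cite[Theorem~3.5]{MARR}, states that the embedded tip-configuration chain is positive Harris recurrent if all delays are at most a constant $\Delta$. The constant enters their state space, their Lyapunov function and their regeneration event.

This paper treats the same model without the bound. It turns out that the pool sizes need no moment of the delay at all, whereas the recurrence of the chain is governed by the square of the delay tail.

\subsection{Informal description}
Finitely many nodes issue blocks at the points of a Poisson process of rate $\lambda$.

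\textbf{Sharing mechanism:} A block is known to its issuer at once and to each other node after a finite random delay. We write $D$ for the time it needs to reach all nodes, and $D'$ for an independent copy of $D$.

\textbf{Reference mechanism:} A new block references up to $k\ge2$ blocks, drawn uniformly from those that its issuer regards as tips. We also follow the tips of a perfect observer, who sees every block without delay.

Two effects keep long delays under control. First, a node never references the same block twice. A slow block therefore causes a bounded amount of additional work, however slow it is. Second, a block that reaches a node late becomes a tip there only if no block referencing it has arrived before. A disturbance from the distant past thus needs \emph{two} long delays.

\subsection{Contributions}
All results assume Poisson issuance, $k\ge2$, and almost surely finite delay vectors that are i.i.d.\ across blocks (Assumptions~\ref{ass:delay} and~\ref{ass:poisson}).
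\begin{enumerate}
\item With no further condition, every exponential moment of the observer and local pool sizes is bounded uniformly over the issuance epochs (Theorem~\ref{theo:exp}). A stationary regime exists and satisfies a Little-type identity (Section~\ref{sec:little}).
\item Our main result, Theorem~\ref{theo:main}, concerns the embedded chain that records the present and scheduled tips of all nodes. It is irreducible, aperiodic and positive Harris recurrent if
\begin{equation}\label{eq:cond}
\E[D\wedge D']=\int_0^\infty\P(D>t)^2\,dt<\infty .
\end{equation}
If the delays of a block to the different nodes are independent given its issuer, then \eqref{eq:cond} is also necessary. For independent links with tails of order $t^{-\alpha}$, the chain is therefore positive recurrent exactly when $\alpha>1/2$.
\item If $\E[(D\wedge D')^r]<\infty$ for some $r>1$, the chain started from the genesis block converges in total variation at rate $o(n^{1-r})$ (Theorem~\ref{theo:rate}).
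\item If the mean delay $\bar d$ between two rate-weighted random nodes is finite, the stationary mean number of observer tips is at most $\frac{2k-1}{k-1}(1+\lambda\bar d)+\frac k3$, for any number of nodes (Theorem~\ref{theo:mean}).
\end{enumerate}
The moment bounds in (1) and (4) improve on \cite{MARR} even for bounded delays. There, one exponential moment is obtained, and the threshold in the drift condition exceeds $e^{\lambda\Delta}$. Explicit mean bounds and convergence rates are raised there as open directions.

\subsection{Related work}\mbox{}

\textbf{Centralized views.} Popov~\cite{Popov} considered a single view with a constant delay $\Delta$ and predicted about $2\lambda\Delta$ tips for $k=2$. King~\cite{King} proved a fluid limit for constant delays. Random delays in single-view models were studied through fluid approximations in~\cite{Cullen}, and Feng and King~\cite{FK} proved a fluid limit for such a model.

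\medskip
\textbf{Delayed snapshots.} In the discrete-time model of Dey and Gopalan~\cite{DG}, each new block sees the whole graph as it was a random time $\xi$ earlier. They allow unbounded delays with $\E[\xi^{1+\epsilon}]<\infty$ and prove one-endedness using regeneration times of the delay sequence. In that model an infinite mean gives the root infinite degree. Feng, King and Duffy~\cite{FKD} treat delays with finitely many values and show that the tip count falls below a fixed level infinitely often. Neither model follows the views of individual nodes over time.

\medskip
\textbf{Local views.} Kumar et al.~\cite{Kumar} study local copies of the ledger with deterministic delays in discrete time. The closest work is~\cite{MARR}. We take from it the model, the comparison of local and observer pools through the blocks in transit, and the long-gap argument. The use of exponential drift together with a last-exit decomposition goes back to Hajek~\cite{Hajek}. The new ingredients are a Lyapunov function that charges each slow block a bounded cost, and a regeneration structure that does not require the network to empty.

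\section{Notations and setting}

Table~\ref{tab:notation} lists the symbols used throughout.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Variable & Description\\ \hline\hline
$\Nodes=\{1,\dots,N\}$ & set of nodes\\
$t_n,\ I_n,\ \delta_n$ & issuance time, issuer and delay vector of block $n$\\
$p_i,\ p$ & probability that the issuer is $i$, and $\min_ip_i$\\
$D_n,\ \bar F(t)$ & $\max_i\delta_n(i)$, and $\P(D_n>t)$\\ \hline
$\pool_n^-(i),\ \pool_n(i)$ & pool of node $i$ before and after issuance $n$\\
$X_n^{(i)},\ X_n^{(o)}$ & local and observer pool sizes after issuance $n$\\
$\Y_n$ & embedded chain\\ \hline
\end{tabular}
\medskip
\caption{Main notation}\label{tab:notation}
\end{table}

\subsection{Peer-to-peer network}
Blocks are numbered in order of issuance. Block $n\ge1$ is issued by node $I_n$ and reaches node $i$ after the delay $\delta_n(i)$.

\begin{ass}[Finite delays]\label{ass:delay}
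The pairs $(I_n,\delta_n)_{n\ge1}$ are i.i.d.\ with values in $\Nodes\times[0,\infty)^N$. Moreover, $\delta_n(I_n)=0$ and $p_i:=\P(I_n=i)>0$ for all $i$.
\end{ass}

Let $\Delta_j(i)$ have the law of $\delta_n(i)$ given $I_n=j$. We say that the \emph{links are independent} if the coordinates of $\delta_n$ are independent given $I_n$. This is assumed only where stated. Note that
\begin{equation}\label{eq:issuer}
\P(D_n>t\mid I_n)\le\bar F(t)/p .
\end{equation}

\subsection{Block issuance}
We call the issuance of block $n$ \emph{step $n$} and write $\refBlock_n$ for the set of blocks it references. Let $\F_n$ be generated by $(t_b,I_b,\delta_b,\refBlock_b)_{1\le b\le n}$, and let $\G_n$ be generated by $\F_{n-1}$ and \emph{all} issuance times.

\begin{ass}[Poisson issuance and uniform selection]\label{ass:poisson}
The times $0=t_0<t_1<\cdots$ are those of a Poisson process of rate $\lambda$, and $(I_n,\delta_n)$ is independent of $\G_n$. Given $\G_n$ and $(I_n,\delta_n)$, the set $\refBlock_n$ is a uniform subset of size $\min\{k,|\pool_n^-(I_n)|\}$ of the pool $\pool_n^-(I_n)$ defined below. Here $k\ge2$ is fixed.
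\end{ass}

Both assumptions are in force in all statements below.

\subsection{Tip selection and dynamics}
Block $b$ arrives at node $i$ at time $a_b(i):=t_b+\delta_b(i)$. The genesis block has index $0$ and $a_0(i)=0$. If $b\in\refBlock_{b'}$, we call $b'$ a \emph{child} of $b$. With $\min\emptyset=\infty$, put
\begin{align*}
\rho_{b,n}(i)&:=\min\{a_{b'}(i):\ b'\le n\text{ is a child of }b\},\\
\pool_n^-(i)&:=\{b<n:\ a_b(i)\le t_n<\rho_{b,n-1}(i)\},\\
\pool_n(i)&:=\{b\le n:\ a_b(i)\le t_n<\rho_{b,n}(i)\}.
\end{align*}
The \emph{observer tips} are the issued blocks that have no child yet. These are the pools of \cite{MARR}. Let $X_n^{(o)}$ be the number of observer tips after step $n$, let $X_n^{(i)}:=|\pool_n(i)|$, and set
\[
X_n^*:=\max_{i\in\Nodes}\max\bigl\{X_n^{(o)},\,X_n^{(i)},\,|\pool_n^-(i)|\bigr\}.
\]
Two facts will be used repeatedly. The steps $n$ with $b\in\pool_n^-(i)$ form an interval, which ends at the latest when $i$ references $b$. An observer tip stays in the pool of its issuer until it receives its first child.

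The number of blocks in transit at time $t$ is Poisson with mean $\lambda\E[D\wedge t]$, which diverges if $\E[D]=\infty$. We therefore keep only the blocks that can still appear in a pool.

\begin{defi}[Embedded chain]\label{def:chain}
The \emph{schedule} of block $b\le n$ after step $n$ is the $N$-tuple of intervals
\[
J_{b,n}(i):=\{s\ge0:\ a_b(i)\le t_n+s<\rho_{b,n}(i)\},\qquad i\in\Nodes .
\]
The block is \emph{live} if one of these intervals is nonempty. The state $\Y_n$ is the list of the schedules of the live blocks, in order of issuance.
\end{defi}

Thus $\Y_n$ describes how the local pools would evolve if issuance stopped after step $n$. The schedule of an observer tip is \emph{unbounded}: all its intervals are half-lines, and one of them is $[0,\infty)$. Every other live block has a \emph{bounded} schedule: its intervals have the form $[a,\rho)$ with $\rho<\infty$, and not all are empty. The state space consists of the finite lists of schedules of these two kinds with at least one unbounded entry. It is a standard Borel space.

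A transition has three stages. All intervals are shifted left by the next inter-arrival gap and intersected with $[0,\infty)$. The issuer $I$ samples among the schedules with $0\in J(I)$, and in each sampled schedule $J(i)$ is replaced by $J(i)\cap[0,\delta(i))$ for all $i$. Finally $([\delta(i),\infty))_{i}$ is appended. Schedules are deleted as soon as all their intervals are empty. Hence $(\Y_n)$ is a time-homogeneous Markov chain with respect to $(\F_n)$, and $X_n^{(o)}$ and $X_n^{(i)}$ are functions of $\Y_n$.

The genesis state $y_*$ is the single schedule $([0,\infty))_i$. Under $\P_y$ the chain starts from a general state $y$. Its entries are the \emph{initial blocks}. They carry indices $b\le0$, and their intervals prescribe $a_b(i)$ and $\rho_{b,0}(i)$ (both $0$ for an empty interval); later children lower $\rho_{b,n}(i)$ as before. For an initial observer tip, a node with interval $[0,\infty)$ plays the role of the issuer. Let $|y|$ be the length of $y$, let $a(y)$ be the largest left endpoint of its nonempty intervals, and put $\|y\|:=|y|+\lambda a(y)$. In particular $\|y_*\|=1$.

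\section{Tip pool bounds under arbitrary finite delays}\label{sec:bounds}

Fix $\eta\ge1$ and set
\[
\theta:=6\eta,\qquad\gamma:=p/64,\qquad\varepsilon:=\frac{\gamma}{2N}\,e^{-\theta N(k+1)} .
\]
Choose $T>0$ with $\bar F(T)\le\varepsilon$, which is possible because $D$ is finite. Define
\begin{gather*}
M:=\lceil\lambda Te^{2\theta+1}+\log(1/\gamma)\rceil,\qquad
K:=M+\lceil16k^2Me^{\theta}/p\rceil,\\
K_1:=K+N(K+kM).
\end{gather*}

\subsection{Drift of the Lyapunov function}
A block $b\ge1$ is \emph{prompt} if $D_b\le T$. All other blocks, including the initial ones, are \emph{late}. A block $b<n$ is \emph{tainted at step $n$} if it is late or has a late child $b'<n$. Just before step $n$, let
\begin{itemize}
\item $\mathcal U_n$ be the set of prompt observer tips;
\item $\mathcal Z_n(i)$ be the set of tainted blocks in $\pool_n^-(i)$;
\item $\mathcal W_n(i):=\pool_n^-(i)\setminus(\mathcal U_n\cup\mathcal Z_n(i))$.
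\end{itemize}
These three sets are disjoint. With $U_n:=|\mathcal U_n|$ and $Z_n:=\sum_i|\mathcal Z_n(i)|$, our Lyapunov function is the $\G_n$-measurable variable
\[
V_n:=\max\{U_n,K\}+Z_n .
\]
Let $L_n:=|\{1\le b<n:\ t_b>t_n-T\}|$. At most $L_n$ prompt blocks are in transit just before step $n$. Every block of $\mathcal W_n(i)$ has a prompt child that has not reached $i$. Therefore
\begin{equation}\label{eq:compare}
|\mathcal U_n\setminus\pool_n^-(i)|\le L_n,\qquad|\mathcal W_n(i)|\le kL_n .
\end{equation}
A late observer tip is counted in $Z_n$ through its issuer, and a step adds at most one block to any pool. This gives
\begin{equation}\label{eq:XV}
X_n^*\le V_n+kL_n+1 .
\end{equation}

Put $f_n:=|\refBlock_n\cap\mathcal U_n|$ and $f_n':=|\refBlock_n\cap\mathcal Z_n(I_n)|$, and define
\[
\zeta_n:=\max\{U_{n+1},K\}-\max\{U_n,K\}-f_n',\qquad
\iota_n:=\sum_i|\mathcal Z_{n+1}(i)\setminus\mathcal Z_n(i)| .
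\]
We have $U_{n+1}\le U_n+1-f_n$, and referenced blocks leave the issuer's pool immediately. Hence
\begin{equation}\label{eq:increment}
V_{n+1}-V_n\le\zeta_n+\iota_n,\qquad\zeta_n\le1 .
\end{equation}
We treat the service term $\zeta_n$ and the input term $\iota_n$ separately.

\begin{lem}[Drift of the service term]\label{lem:drift}
On the event $\{V_n>K_1,\ L_n<M\}$ we have $\E_y[e^{\theta\zeta_n}\mid\G_n]\le e^{-4\gamma}$.
\end{lem}

\begin{proof}
All probabilities are conditional on $\G_n$. Call step $n$ a \emph{collision} if $U_n\ge K$ and $\refBlock_n$ meets $\mathcal W_n(I_n)$. If $U_n\ge K$, then by \eqref{eq:compare} every local pool has at least $K-M\ge k$ elements. So a collision has probability at most
\[
\frac{k\cdot kM}{K-M}\le\beta:=\frac{pe^{-\theta}}{16}.
\]
We claim that in the absence of a collision $\zeta_n\le0$, and that $\zeta_n\le-1$ if in addition $U_n>K$ or $f_n'\ge1$. If $U_n<K$, then $\zeta_n=-f_n'$ and the claim is clear. If $U_n\ge K$, then $f_n+f_n'=k$. For $f_n\le1$ this gives $\zeta_n\le1-f_n-f_n'=1-k\le-1$. For $f_n\ge2$ we have $U_{n+1}<U_n$, so $\zeta_n\le-\1\{U_n>K\}-f_n'$. This proves the claim.

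If $U_n>K$, it follows that $\zeta_n\le-1$ with probability at least $1-\beta$. If $U_n\le K$, then $Z_n>N(K+kM)$, so $|\mathcal Z_n(i)|>K+kM$ for some $i$. By \eqref{eq:compare}, more than half of $\pool_n^-(i)$ is then tainted. Thus $f_n'\ge1$ with probability at least $p/2$. In both cases $\zeta_n\le-1$ with probability at least $p/2-\beta\ge p/4$, and $\zeta_n=1$ with probability at most $\beta$. Consequently
\[
\E_y[e^{\theta\zeta_n}\mid\G_n]\le1+\beta e^\theta-\frac p4(1-e^{-\theta})\le1-\frac p{16}\le e^{-4\gamma}.\qedhere
\]
\end{proof}

For $1\le m\le n$, let $B_{m,n}$ be the number of late blocks in $[m,n)$, and let $Q_{m,n}$ be the number of $l\in[m,n)$ with $L_l\ge M$. Let $O_{m,n}$ be the number of blocks $1\le b<m$ such that either $t_b>t_m-T$, or $b$ is late and $a_b(i)\in(t_m,t_n]$ for some $i$.

\begin{lem}[Input of tainted blocks]\label{lem:input}
Pathwise,
\begin{equation}\label{eq:input}
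\sum_{m\le l<n}\iota_l\le N\bigl((k+1)B_{m,n}+O_{m,n}+|y|\,\1\{t_m<a(y)\}\bigr).
\end{equation}
Moreover, each of
\[
\E\bigl[e^{\theta N(k+1)B_{m,n}}\bigr],\qquad
\exp(-\lambda Te^{\theta N})\,\E\bigl[e^{\theta NO_{m,n}}\bigr],\qquad
\E\bigl[e^{2\theta Q_{m,n}}\bigr]
\]
is at most $e^{\gamma(n-m)}$.
\end{lem}

\begin{proof}
A tainted block stays tainted, and no block re-enters a pool. So each block contributes at most $N$ to the left side of \eqref{eq:input}. A contributing block that is not yet issued or not tainted at step $m$ is a late block in $[m,n)$ or is referenced by one. There are at most $(k+1)B_{m,n}$ such blocks. A contributing block that is tainted at step $m$ must arrive at some node during $(t_m,t_n]$. If it is initial, this forces $t_m<a(y)$. Otherwise it is counted by $O_{m,n}$, whether it is prompt or late. This proves \eqref{eq:input}.

The variable $B_{m,n}$ is binomial, so the first expectation is at most $(1+\varepsilon e^{\theta N(k+1)})^{n-m}\le e^{\gamma(n-m)}$.

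The points $(t_m-t_b,\delta_b)_{1\le b<m}$ are distributed as the first $m-1$ points of an independently marked Poisson process of rate $\lambda$, and they are independent of $t_n-t_m$. Given $t_n-t_m=s$, the count $O_{m,n}$ is thus dominated by a Poisson variable with mean
\[
\lambda T+\lambda\sum_i\int_0^\infty\P\bigl(D_1>T,\ x<\delta_1(i)\le x+s\bigr)\,dx\le\lambda T+N\varepsilon\lambda s .
\]
Hence $\E[e^{\theta NO_{m,n}}]\le\exp(\lambda Te^{\theta N})(1-N\varepsilon e^{\theta N})^{-(n-m)}$. The second bound follows from $N\varepsilon e^{\theta N}\le\gamma/2$.

The event $\{L_l\ge M\}$ depends only on the $M$ gaps preceding $t_l$. Since $L_l$ is dominated by a Poisson variable with mean $\lambda T$, its probability is at most $\exp(\lambda Te^{2\theta+1}-(2\theta+1)M)\le\gamma e^{-2\theta M}$. These events are independent within each residue class modulo $M$. H\"older's inequality over the $M$ classes gives $\E[e^{2\theta Q_{m,n}}]\le(1+\gamma)^{(n-m)/M}$.
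\end{proof}

\subsection{Moment and sojourn-time bounds}

\begin{theo}[Exponential moments under finite delays]\label{theo:exp}
For every $\eta\ge1$ there are $\varepsilon>0$ and $c\ge1$, depending only on $\eta,k,N,p$, with the following property. If $T>0$ and $\P(D>T)\le\varepsilon$, then for all states $y$ and all $n\ge1$,
\[
\E_y\bigl[e^{\eta X_n^*}\bigr]\le e^{c(1+\lambda T)}\bigl(1+e^{c\|y\|-n/c}\bigr).
\]
In particular, $\sup_n\E_y[e^{\eta X_n^*}]<\infty$ for every $\eta>0$ and every $y$.
\end{theo}

\begin{proof}
Set $\zeta_l':=\zeta_l$ on $\{V_l>K_1,\ L_l<M\}$ and $\zeta_l':=-1$ otherwise. This variable is $\G_{l+1}$-measurable, so Lemma~\ref{lem:drift} and successive conditioning give
\begin{equation}\label{eq:product}
\E_y\Bigl[\exp\Bigl(\theta\sum_{m<l<n}\zeta_l'\Bigr)\Bigr]\le e^{-4\gamma(n-m-1)},\qquad1\le m\le n.
\end{equation}
Consider the last $m\in\{1,\dots,n\}$ with $V_m\le K_1$, taking $m=1$ if there is none. As $V_1\le K+N|y|$, we have $V_m\le K_1+N|y|\1\{m=1\}$. For $m<l<n$ we have $\zeta_l\le\zeta_l'+2\cdot\1\{L_l\ge M\}$. Combining \eqref{eq:XV}, \eqref{eq:increment} and \eqref{eq:input}, we obtain $X_n^*\le K_1+2+\max_{1\le m\le n}\Sigma_m$, where
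\begin{align*}
\Sigma_m:={}&\sum_{m<l<n}\zeta_l'+2Q_{m,n}+N(k+1)B_{m,n}+NO_{m,n}\\
&+kL_n+2N|y|\,\1\{m=1\text{ or }t_m<a(y)\}.
\end{align*}
We bound the exponential moments of order $\theta$ of these six terms for fixed $m$. The first four are covered by \eqref{eq:product} and Lemma~\ref{lem:input}. For the fifth, $\E[e^{\theta kL_n}]\le\exp(\lambda Te^{\theta k})$. Since
\begin{equation}\label{eq:early}
\P(t_m<a(y))\le e^{\lambda a(y)}\,\E[e^{-\lambda t_m}]=e^{\lambda a(y)}2^{-m},
\end{equation}
the moment of the sixth is at most $1+2^{1-m}e^{2\theta N\|y\|}$. As $\theta=6\eta$, H\"older's inequality yields
\[
\E_y[e^{\eta\Sigma_m}]\le e^{c'(1+\lambda T)}\,e^{-\gamma(n-m)/6}\bigl(1+2^{(1-m)/6}e^{2\eta N\|y\|}\bigr)
\]
with $c'=c'(\eta,k,N,p)$. Because $\gamma<\log2$, the sum over $m$ of the product of the last two factors is at most a constant times $1+e^{2\eta N\|y\|-\gamma n/6}$. Finally, $K_1$ is at most a constant times $1+\lambda T$.
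\end{proof}

By Jensen's inequality, $\sup_n\E_{y_*}[X_n^*]\le c''(1+\lambda T)$ with $c''=c''(k,N,p)$. One quantile of the delay thus controls the mean pool sizes.

From now on, constants may depend on the whole model, but not on the initial state. The case $\eta=1$ gives $c_0,c_1\ge1$ such that
\begin{equation}\label{eq:uniform}
\E_y[e^{X_n^*}]\le c_0\qquad\text{for all }n\ge1\text{ with }n\ge n(y):=c_1(\|y\|-1).
\end{equation}
Note that $n(y_*)=0$.

\begin{lem}[Sojourn times]\label{lem:sojourn}
There is a nonincreasing function $g$ with $g(0)\ge1$, decaying faster than any power, such that for all $y$, all $m\ge\max\{1,n(y)\}$ and all $u\ge0$,
\[
\P_y\bigl(\pool_m^-(i)\cap\pool_{m+u}^-(i)\ne\emptyset\text{ for some }i\bigr)\le g(u).
\]
\end{lem}

\begin{proof}
Let $u\ge1$. By \eqref{eq:uniform}, the probability that $X_l^*>\sqrt u$ for some $l\in[m,m+u)$ is at most $c_0ue^{-\sqrt u}$. If $b\in\pool_l^-(i)$ and this pool has at most $\sqrt u$ elements, then given $\G_l$, node $i$ references $b$ at step $l$ with probability at least $p/\sqrt u$. A union bound over $i$ and $b\in\pool_m^-(i)$ bounds the probability in the statement by $c_0ue^{-\sqrt u}+N\sqrt u\,e^{-p\sqrt u}$. Take for $g$ the least nonincreasing majorant with $g(0)\ge1$.
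\end{proof}

\section{Stability of the embedded chain}\label{sec:stability}

\subsection{Regeneration structure}
Call step $n\ge1$ a \emph{renewal} if $\Y_{n-1}$, shifted by $t_n-t_{n-1}$, equals $y_*$. Any number of blocks may be in transit at a renewal, but none of them will ever enter a pool again. The event is determined by $\F_{n-1}$ and $t_n$. From a renewal on, the process is independent of the past and evolves as it does from step $1$ under $\P_{y_*}$.

Let $\sigma$ be the first renewal. Under $\P_{y_*}$ we have $\sigma=1$, and we denote the second renewal by $1+\tau$, where $\tau\le\infty$. The first cycle is $(\Y_1,\dots,\Y_\tau)$. Probabilities involving $\tau$ always refer to $\P_{y_*}$.

For an integer $A\ge1$, let $C_A$ be the set of states with at most $A$ observer tips in which all finite endpoints of nonempty intervals are at most $A$. These sets exhaust the state space. The following argument is adapted from \cite[Proposition~3.4]{MARR}.

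\begin{lem}[Long gaps]\label{lem:gap}
Let $q:=\P(D_1<t_2-t_1)>0$. Then $\P(\tau=1)\ge q$, and
\[
\P_y(\text{step $A$ is a renewal})\ge s_A:=e^{-\lambda A}q^{A-1},\qquad y\in C_A .
\]
\end{lem}

\begin{proof}
The event that $t_1>A$ and $t_{l+1}-t_l>D_l$ for all $1\le l<A$ has probability $s_A$. On this event, just before each step $l\le A$ the state consists of some number $x_l$ of copies of $([0,\infty))_i$. We have $x_1\le A$ and $x_{l+1}=\max\{x_l-k+1,1\}$, so $x_A=1$. Likewise, starting from $y_*$, step $2$ is a renewal if $t_2-t_1>D_1$.
\end{proof}

The square of the delay tail enters through the next estimate. Define
\[
h(u):=2g(v)+p^{-1}\E[\bar F(t_v)^2],\qquad v=\lfloor u/4\rfloor .
\]

\begin{lem}[Lifetime of a block]\label{lem:life}
If $n\ge4n(y)$ and $1\le b\le n$, then
\[
\P_y(b\text{ is live after step }n)\le h(n-b).
\]
If $r\ge1$ and $\E[(D\wedge D')^r]<\infty$, then $\sum_{u\ge1}u^{r-1}h(u)<\infty$.
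\end{lem}

\begin{proof}
Write $\hat b$ for the first child of $b$. For any $S\ge0$ that is a function of the issuance times,
\begin{equation}\label{eq:two}
\P_y(\hat b<\infty,\ D_b>S,\ D_{\hat b}>S)\le p^{-1}\E[\bar F(S)^2].
\end{equation}
Indeed, the event $\{D_b>S,\ \hat b=l\}$ is determined by $\G_l$, $I_l$ and $\refBlock_l$. Given these, $\delta_l$ still has its conditional law given $I_l$. Now apply \eqref{eq:issuer}, sum over $l$, and use that $D_b$ is independent of the times.

Let $v=\lfloor(n-b)/4\rfloor$. We may assume $v\ge1$. Since $b+v\ge n/4\ge n(y)$, Lemma~\ref{lem:sojourn} applies. Outside an event of probability at most $2g(v)$, no block stays in a local pool from step $b+v$ to step $b+2v$, or from step $b+3v$ to step $b+4v$. The first property gives $\hat b<b+2v$.

Suppose in addition that $J_{b,n}(i)\ne\emptyset$. Then $a_{\hat b}(i)\ge\rho_{b,n}(i)>t_n$. Since $b+4v\le n$, the second property forces $a_b(i)>t_{b+3v}$. Thus both $D_b$ and $D_{\hat b}$ exceed $S:=t_{b+3v}-t_{b+2v}$, which has the law of $t_v$. The first claim follows from \eqref{eq:two}.

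For the second, take $D,D'$ independent of the times. Then
\[
\sum_{v\ge1}v^{r-1}\E[\bar F(t_v)^2]=\sum_{v\ge1}v^{r-1}\P(t_v<D\wedge D')\le\E[\Pi^r]<\infty,
\]
where $\Pi$ is conditionally Poisson with mean $\lambda(D\wedge D')$.
\end{proof}

\begin{prop}[Tightness and uniform hitting]\label{prop:hit}
Assume \eqref{eq:cond}. For every $\epsilon>0$ there are $A$ and $n_0$ such that
\begin{equation}\label{eq:tight}
\P_y(\Y_n\notin C_A)\le\epsilon\qquad\text{whenever }n\ge\max\{n_0,4c_1\|y\|\}.
\end{equation}
Moreover, with $\kappa:=1/(8c_1)$,
\[
\psi_n:=\sup\{\P_y(\sigma>n):\ \|y\|\le\kappa n\}\longrightarrow0 .
\]
\end{prop}

\begin{proof}
Let $n\ge4c_1\|y\|$ and $m=\lceil n/2\rceil$. If $t_m\ge a(y)$, an initial block that is live after step $n$ lies in the same local pool at steps $m$ and $n$. By \eqref{eq:early} and Lemma~\ref{lem:sojourn}, some initial block is live with probability at most $e^{n/4}2^{-n/2}+g(\lfloor n/2\rfloor)$, which tends to $0$. Together with Lemma~\ref{lem:life}, this gives for fixed $u\ge1$
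\begin{equation}\label{eq:old}
\P_y(\text{some }b\le n-u\text{ is live after step }n)\le\sum_{w\ge u}h(w)+o(1)
\end{equation}
as $n\to\infty$, uniformly over these $y$. Outside this event there are at most $u$ live blocks, and they and their children lie in $(n-u,n]$. All finite endpoints in $\Y_n$ are then at most $\max_{n-u<b\le n}D_b$. For $A\ge u$ we conclude that
\[
\P_y(\Y_n\notin C_A)\le\sum_{w\ge u}h(w)+u\bar F(A)+o(1).
\]
Choosing $u$, then $A$, then $n_0$ proves \eqref{eq:tight}.

Now let $n\ge2\max\{n_0,A\}$ and $\|y\|\le\kappa n$. Consider the steps $l=\lceil n/2\rceil+jA$ with $0\le j<j_n:=\lfloor n/(2A)\rfloor$. The bound \eqref{eq:tight} applies to each of them. By Markov's inequality, with probability at least $1-2\epsilon$ we have $\Y_l\in C_A$ for at least half of them. Whenever $\Y_l\in C_A$, step $l+A\le n$ is a renewal with probability at least $s_A$ given $\F_l$, and this event belongs to $\F_{l+A}$. Hence $\psi_n\le2\epsilon+(1-s_A)^{j_n/2}$.
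\end{proof}

For independent links, two long delays are also enough to postpone the next renewal.

\begin{lem}[Long cycles]\label{lem:lower}
Suppose that the links are independent, $r\ge1$, and $\E[(D\wedge D')^r]=\infty$. Then $\E[\tau^r]=\infty$.
\end{lem}

\begin{proof}
Since $\bar F(t)^2\le N^2\sum_{i,j}\P(\Delta_j(i)>t)^2$, there are nodes $j\ne i$ for which $G(t):=\P(\Delta_j(i)>t)$ satisfies $\int_0^\infty t^{r-1}G(t)^2\,dt=\infty$. For large $T_0$, the event
\[
E:=\{I_1=I_2=j,\ \ \delta_2(l)\le T_0\text{ for all }l\ne i,\ \ t_3-t_2>T_0\}
\]
has positive probability. Start from $y_*$. On $E$, block $2$ references block $1$, and from step $3$ on block $1$ lies in no pool other than that of $i$. So it receives no further child before time $a_1(i)$.

Suppose also that $\delta_2(i)\ge\delta_1(i)>t_n-t_1$, so that $t_n<a_1(i)<a_2(i)$. Just before each of the steps $2,\dots,n$, the interval of block $1$ at node $i$ is then nonempty and does not contain $0$. None of these steps is a renewal, that is, $\tau\ge n$. Given $E$ and the times, $\delta_1(i)$ and $\delta_2(i)$ are independent with tail $G$. Therefore
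\[
\P(\tau\ge n)\ge\tfrac12\,G(2n/\lambda)^2\;\P(E,\ t_n-t_1\le2n/\lambda).
\]
The last factor tends to $\P(E)>0$, so $\sum_nn^{r-1}\P(\tau\ge n)=\infty$.
\end{proof}

\subsection{The recurrence criterion}

\begin{theo}[Stability under unbounded delays]\label{theo:main}
Let Assumptions~\ref{ass:delay} and~\ref{ass:poisson} hold, and let $(\Y_n)$ be the chain of Definition~\ref{def:chain}.
\begin{enumerate}
\item[(i)] If $\E[D\wedge D']<\infty$, then $(\Y_n)$ is irreducible, aperiodic and positive Harris recurrent. From every initial state, its law converges in total variation to the unique invariant probability measure $\pi$. The observer and local pool sizes have all exponential moments under $\pi$, and their empirical averages converge almost surely to their means under $\pi$.
\item[(ii)] If the links are independent and $\E[D\wedge D']=\infty$, then $(\Y_n)$ has no invariant probability measure.
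\end{enumerate}
\end{theo}

\begin{proof}
(i) By Proposition~\ref{prop:hit}, $\sigma<\infty$ almost surely from every state. The Markov property then gives $\tau<\infty$ almost surely. By \eqref{eq:tight} with $\epsilon=1/2$ and Lemma~\ref{lem:gap},
\[
\liminf_{n\to\infty}\P_{y_*}(\text{step $n$ is a renewal})\ge s_A/2>0 .
\]
The elementary renewal theorem yields $\E[\tau]<\infty$. Also $\P(\tau=1)>0$. From every initial state, $(\Y_n)$ is thus a regenerative sequence with a finite initial delay and an aperiodic cycle length of finite mean. For such a sequence, the laws converge in total variation to the measure
\begin{equation}\label{eq:cycle}
\pi(\varphi)=\frac1{\E[\tau]}\,\E_{y_*}\Bigl[\sum_{n=1}^\tau\varphi(\Y_n)\Bigr],
\end{equation}
and the empirical averages of any $\pi$-integrable $\varphi$ converge almost surely to $\pi(\varphi)$; see \cite[Chapter~VI]{Asm}.

Convergence in total variation from every state shows that $\pi$ is the unique invariant law and that the chain is $\pi$-irreducible and aperiodic. Convergence of the averages shows that each set of positive $\pi$-measure is almost surely visited infinitely often from every state, which is Harris recurrence. The bounds of Theorem~\ref{theo:exp} pass to $\pi$ by truncation and monotone convergence.

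(ii) Lemma~\ref{lem:lower} gives $\E[\tau]=\infty$. By the renewal theorem, the probability that step $n$ is a renewal tends to $0$ under $\P_{y_*}$. Conditioning on $\sigma$ extends this to every initial law. An invariant probability measure $\pi$ would satisfy $\pi(C_A)>0$ for some $A$. By Lemma~\ref{lem:gap}, under $\P_\pi$ every step $n\ge A$ would be a renewal with probability at least $s_A\pi(C_A)$, a contradiction.
\end{proof}

\begin{rem}
If $D\le\Delta$, the chain of \cite{MARR} also stores block identifiers and all marks from the last $\Delta$ time units. These data are refreshed whenever a renewal is followed by a gap longer than $\Delta$, which takes a geometric number of cycles. Positive recurrence of that chain is therefore a special case of~(i). In case~(ii), the pool sizes still obey Theorem~\ref{theo:exp}; the statement concerns the full list of schedules.
\end{rem}

\subsection{Convergence rates and mean bounds}

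\begin{theo}[Polynomial rates]\label{theo:rate}
Let $r>1$. If $\E[(D\wedge D')^r]<\infty$, then $\E[\tau^r]<\infty$ and
\[
\|\P_{y_*}(\Y_n\in\cdot)-\pi\|_{\mathrm{TV}}=o(n^{1-r}).
\]
For independent links, the moment condition is also necessary for $\E[\tau^r]<\infty$.
\end{theo}

\begin{proof}
Necessity is Lemma~\ref{lem:lower}. For sufficiency, start from $y_*$ and put $w_n:=\P(\tau\ge n)$. The Markov property at step $n$ gives, for large $n$,
\begin{equation}\label{eq:rec}
w_{2n}\le\psi_nw_n+\P(\tau\ge n,\ \|\Y_n\|>\kappa n).
\end{equation}
Define $a'(y)$ and $a''(y)$ like $a(y)$, but using only the bounded and only the unbounded schedules, respectively (with $\max\emptyset=0$). With $\ell(y):=|y|+\lambda a'(y)$ we have $\|y\|\le\ell(y)+\lambda a''(y)$.

\smallskip\noindent\emph{The term $\ell$.} If a bounded schedule in $\Y_n$ has a nonempty interval starting after $u$, then its block $b$ satisfies $t_n+u<a_b(i)<a_{\hat b}(i)$ for some $i$. Hence $D_b,D_{\hat b}>u$. Using \eqref{eq:old} and \eqref{eq:two} and letting $n\to\infty$, we get
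\[
\pi\bigl(|y|>u\text{ or }a'(y)>u\bigr)\le\sum_{w\ge u}h(w)+u\bar F(u)^2/p .
\]
The right side is summable against $u^{r-2}$, by Lemma~\ref{lem:life} and the moment assumption. So $\pi(\ell^{r-1})<\infty$, and \eqref{eq:cycle} yields
\[
\sum_nn^{r-1}\,\P\bigl(\tau\ge n,\ \ell(\Y_n)>\kappa n/2\bigr)\le(2/\kappa)^{r-1}\,\E[\tau]\,\pi(\ell^{r-1})<\infty .
\]

\smallskip\noindent\emph{The term $a''$.} Let $n\ge4$ and $v=\lfloor\sqrt n\rfloor$. Outside an event of probability at most $g(v-1)$, all observer tips after step $n$ lie in $(n-v,n]$. For $b$ in this range, $\{\tau\ge b\}$ contains $\{\tau\ge n\}$ and is independent of $D_b$. Hence
\[
\P\bigl(\tau\ge n,\ \lambda a''(\Y_n)>\kappa n/2\bigr)\le g(v-1)+v\,\bar F\bigl(\kappa n/(2\lambda)\bigr)\,w_{\lceil n/2\rceil}.
\]
The coefficient of $w_{\lceil n/2\rceil}$ tends to $0$, because \eqref{eq:cond} implies $t\bar F(t)^2\to0$.

\smallskip
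Taking $n=2j$ in \eqref{eq:rec}, we obtain $w_{4j}\le\alpha_jw_j+\beta_j$ with $\alpha_j\to0$ and $\sum_jj^{r-1}\beta_j<\infty$. Let $S_m:=\sum_{j=1}^mj^{r-1}w_j$. Since $(w_j)$ is nonincreasing,
\[
S_m\le S_3+4\cdot7^{r-1}\sum_{j=1}^mj^{r-1}w_{4j}\le c_2+\tfrac12S_m
\]
with $c_2$ independent of $m$. Thus $\E[\tau^r]<\infty$. Finally, a regenerative sequence that starts at a regeneration and has an aperiodic cycle length with finite $r$th moment converges in total variation at rate $o(n^{1-r})$; see \cite[Chapter~10]{Tho}.
\end{proof}

The constants of Theorem~\ref{theo:exp} depend on the number of nodes. For finite mean delays, the standard method of quadratic Lyapunov functions removes this dependence for the means. Put
\[
d_i:=\sum_jp_j\,\E[\Delta_j(i)],\qquad\bar d:=\sum_ip_id_i .
\]

\begin{theo}[Explicit mean bounds]\label{theo:mean}
If $\bar d<\infty$, then \eqref{eq:cond} holds, and for all $i\in\Nodes$,
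\[
\pi(X^{(o)})\le\frac{2k-1}{k-1}\,(1+\lambda\bar d)+\frac k3,\qquad
\pi(X^{(i)})\le\pi(X^{(o)})+k(1+\lambda d_i).
\]
\end{theo}

\begin{proof}
We have $\E[D]\le\sum_id_i<\infty$, which gives \eqref{eq:cond}. Start from $y_*$ and fix $n\ge1$. Let $X:=X_{n-1}^{(o)}$, and let $H-1$ be the number of blocks $b<n$ that have not reached $I_n$ by time $t_n$. Reversing time as in Lemma~\ref{lem:input} gives $\E[H]\le1+\lambda\bar d$.

Suppose $\pool_n^-(I_n)$ contains $X'$ observer tips and $X''$ other blocks. As in \eqref{eq:compare}, $X'\ge X-H$ and $X''\le kH$. Let $\phi_n$ be the number of observer tips referenced at step $n$, so that $X_n^{(o)}=X+1-\phi_n$. Its mean given $\G_n$ and $I_n$ is
\[
\bar\phi_n=\frac{kX'}{\max\{k,X'+X''\}}\ge\frac{kX'}{X'+kH}\ge\frac{k(X-H)}{X+(k-1)H}.
\]
Writing $\Lambda:=(2k-1)H-(k-1)X$, we obtain
\[
X(1-\bar\phi_n)\le\frac{X}{X+(k-1)H}\,\Lambda\le\frac{2k-1}{k^2}\,\Lambda .
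\]
The last step holds because the fraction increases in $X$ and equals $(2k-1)/k^2$ at the point where $\Lambda$ changes from positive to negative.

Now $(X_n^{(o)})^2-X^2=2X(1-\phi_n)+(1-\phi_n)^2$, and $(1-\phi_n)^2\le1+(k-2)\phi_n$. We sum over $n\le m$ and use $X_m^{(o)}\ge1=X_0^{(o)}$, which also gives $\sum_{n\le m}\phi_n\le m$. The result is
\[
0\le\frac{2(2k-1)}{k^2}\sum_{n=1}^m\Bigl((2k-1)(1+\lambda\bar d)-(k-1)\E[X_{n-1}^{(o)}]\Bigr)+(k-1)m .
\]
By Theorems~\ref{theo:exp} and~\ref{theo:main}, the mean pool sizes converge to their means under $\pi$. Dividing by $m$ and using $k^2/(4k-2)\le k/3$ proves the first bound. For the second, $X_n^{(i)}-X_n^{(o)}$ is at most $k$ times the number of blocks $b\le n$ with $a_b(i)>t_n$. This number has mean at most $1+\lambda d_i$.
\end{proof}

\begin{rem}
The linear order cannot be improved. Take $p_i=1/N$ and a constant delay $\Delta$ between distinct nodes. The last block issued by each node during $(t_n-\Delta,t_n]$ is an observer tip. Hence $\pi(X^{(o)})\ge N(1-e^{-\lambda\Delta/N})\ge\lambda\Delta/2$ when $N\ge\lambda\Delta$. For $k=2$, Theorem~\ref{theo:mean} gives $\pi(X^{(o)})\le3\lambda\Delta+4$, while the heuristic of \cite{Popov} predicts $2\lambda\Delta$.
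\end{rem}

\section{Stationary ledgers and a Little-type identity}\label{sec:little}

In this section we do not assume \eqref{eq:cond}. Encode step $n$ by
\[
\omega_n:=(t_n-t_{n-1},I_n,\delta_n,R_n),\qquad R_n:=\{n-b:\ b\in\refBlock_n\}.
\]
The component $R_n$ takes values in the countable discrete space of finite sets of positive integers. A two-sided sequence $(\omega_n)_{n\in\mathbb Z}$, with $t_0=0$, determines pools by the same formulas as before.

\begin{defi}[Stationary ledger]
A \emph{stationary ledger} is a stationary sequence $(\omega_n)_{n\in\mathbb Z}$ such that
\begin{enumerate}
\item[(a)] $(t_n-t_{n-1},I_n,\delta_n)$ has the law of $(t_1,I_1,\delta_1)$ in our model and is independent of $(\omega_l)_{l<n}$;
\item[(b)] all pools are almost surely finite;
\item[(c)] given all the variables in (a), $\refBlock_n$ is a uniform subset of $\pool_n^-(I_n)$ of size $\min\{k,|\pool_n^-(I_n)|\}$.
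\end{enumerate}
\end{defi}

\begin{prop}[Existence]\label{prop:ledger}
For every law of finite delays, there is a stationary ledger whose observer and local pool sizes have all exponential moments.
\end{prop}

\begin{proof}
We first show that
\[
\epsilon_u:=\sup_n\P_{y_*}\bigl(\text{some }\pool_n^-(i)\text{ contains a block }b<n-u\bigr)\longrightarrow0 .
\]
Let $1\le v<u<n$. Such a block either lies in $\pool_{n-v}^-(i)$ as well, or arrives at $i$ during $(t_{n-v},t_n]$. Therefore
\[
\epsilon_u\le g(v)+\sum_i\sum_{w>u}\P\bigl(t_{w-v}<\delta_1(i)\le t_w\bigr).
\]
For each $i$, the sum over all $w>v$ is at most $v$. Letting $u\to\infty$ and then $v\to\infty$ proves the claim.

We now use Krylov--Bogolyubov averaging. Start from $y_*$, give $\omega_n$ a fixed arbitrary value for $n\le0$, and let $\mu_m$ be the law of $(\omega_{\nu+n})_{n\in\mathbb Z}$, where $\nu$ is independent and uniform on $\{1,\dots,m\}$. Since $\epsilon_u\to0$, the laws $\mu_m$ are tight in the product topology. Any subsequential limit $\mu$ is shift invariant. It satisfies (a), because marginal laws and independence are preserved under weak convergence.

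The truncated pools $\pool_0^-(i)\cap[-u,-1]$ are functions of finitely many coordinates. They are locally constant unless $a_b(j)=0$ for some $-u\le b<0$ and some $j$, and this event is $\mu$-null by (a). So they converge in law along the subsequence, jointly with the coordinates. By Fatou's lemma and monotone convergence in $u$, Theorem~\ref{theo:exp} shows that $|\pool_0^-(i)|$ has all exponential moments under $\mu$. The other pools have size at most $1+\sum_i|\pool_0^-(i)|$. This proves (b) and the moment statement.

For (c), fix a finite set $R$ and a continuous function $\varphi$ of finitely many of the conditioning variables, with $|\varphi|\le1$. Let $\chi_u$ be the probability that uniform selection from the truncated pool of $I_0$ gives $R_0=R$. Under $\mu_m$,
\[
\bigl|\E[\varphi\cdot(\1\{R_0=R\}-\chi_u)]\bigr|\le\epsilon_u+u/m .
\]
Hence the left side is at most $\epsilon_u$ under $\mu$. By (b), the truncated pool equals the full pool for large $u$. Letting $u\to\infty$ gives (c).
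\end{proof}

The identity of \cite[Section~4]{MARR} now extends to all finite delays. Let $\hat b$ be the first child of block $b=0$ in a stationary ledger, and let $W_0:=t_{\hat b}-t_0$, with $W_0=\infty$ if there is no child.

\begin{cor}[Little-type identity]
Every stationary ledger satisfies $\E[X_0^{(o)}]=\lambda\,\E[W_0]$. Both sides are finite for the ledger of Proposition~\ref{prop:ledger}.
\end{cor}

\begin{proof}
By stationarity, block $-u$ is an observer tip after step $0$ with probability $\P(\hat b>u)$. So $\E[X_0^{(o)}]=\sum_{u\ge0}\P(\hat b>u)$. On the other hand, $W_0=\sum_{u\ge0}(t_{u+1}-t_u)\1\{\hat b>u\}$. By (a), each gap has mean $1/\lambda$ and is independent of the indicator multiplying it.
\end{proof}

\section{Discussion and extensions}

With Poisson issuance and $k\ge2$, finite i.i.d.\ delays never destabilize the pool sizes. For independent links, the embedded chain is positive recurrent exactly under \eqref{eq:cond}. We close with the limits of these results.

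\textbf{Lost blocks:} Finiteness of the delays cannot be dropped from Assumption~\ref{ass:delay}. Let $N=2$. Suppose that each block of node $1$ is lost with probability $\epsilon\in(0,1)$, and that all other transmissions are instantaneous. A block has at most one child issued by node $1$. So, with probability at least $\epsilon(1-\epsilon)$, a given block is seen by node $2$ while no such child ever is. It then stays in the pool of node $2$ until that node references it. Hence $\E[X_n^{(2)}]\ge(\epsilon(1-\epsilon)-kp_2)\,n$. An arbitrarily small loss probability thus destabilizes a sufficiently slow node.

\textbf{Dependent links:} Independence of the links is used only in Lemma~\ref{lem:lower}. All sufficient conditions therefore cover dependent delay vectors, such as those produced by gossip. We do not determine the exact recurrence criterion for general dependent links.

\textbf{Uniqueness for very heavy tails:} When \eqref{eq:cond} fails, the pool sizes remain tight and a stationary ledger exists. Whether that ledger is unique, and whether the pool sizes converge in law, remains open.

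\begin{thebibliography}{99}

\bibitem{Asm} S.~Asmussen. \emph{Applied Probability and Queues}. Second edition, Springer, 2003.

\bibitem{Cullen} A.~Cullen, P.~Ferraro, C.~King, and R.~Shorten. Distributed ledger technology for smart mobility: variable delay models. arXiv:1903.12466.

\bibitem{DG} P.~S. Dey and A.~Gopalan. On an asymptotic criterion for blockchain design: the asynchronous composition model. arXiv:2202.05080.

\bibitem{FK} J.~Feng and C.~King. Fluid limit of a distributed ledger model with random delay. arXiv:2311.03475.

\bibitem{FKD} J.~Feng, C.~King, and K.~R. Duffy. Almost sure one-endedness of a random graph model of distributed ledgers. arXiv:2309.07774.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.

\bibitem{King} C.~King. The fluid limit of a random graph model for a shared ledger. arXiv:1902.05050.

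\bibitem{Kumar} N.~Kumar, A.~Reiffers-Masson, I.~Amigo, and S.~Ruano-Rinc\'on. The effect of network delays on distributed ledgers based on directed acyclic graphs: a mathematical model. \emph{Performance Evaluation}, 2024.

\bibitem{MARR} S.~M\"uller, I.~Amigo, A.~Reiffers-Masson, and S.~Ruano-Rinc\'on. Stability of local tip pool sizes. arXiv:2302.01625.

\bibitem{Popov} S.~Popov. The tangle. White paper, 2015.

\bibitem{Tho} H.~Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.

\end{thebibliography}

\end{document}
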